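# Efficient and rate-adaptive minimum Hellinger distance estimates for a periodically time-varying long memory parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the periodic memory parameter of a fractionally differenced process by minimizing a Hellinger distance from independence. The innovation laws are unknown, and the process may be nonstationary. The estimator is strongly consistent under a logarithmic moment. For centred innovations of finite variance it is asymptotically normal and attains the information bound of the model with known innovation laws. If a single season has tail index $\gamma<2$, the same estimator recovers every component at the almost sure rate $(\log n/n)^{1/\gamma}$. It also adapts to irregular endpoints of the innovation laws. Lower bounds show that these rates are optimal up to the logarithm.

**MSC:** 62M10, 62F12, 62G20.

**Keywords:** Periodic ARFIMA, minimum Hellinger distance, adaptive estimation, heavy tails.

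## 1. Introduction

Periodic ARMA models let the coefficients of a difference equation depend on the season. They are usually studied through the vector formed by one period of observations (Troutman [20]). Long memory is commonly described by the fractional equation of Hosking [12]. Combining the two gives the PtvARFIMA model
$$(1-B)^{d_t}X_t=\varepsilon_t,\qquad d_{t+p}=d_t, \tag{1}$$
where $B$ is the backward shift and $d=(d_1,\dots,d_p)$ is unknown. Periodic memory parameters go back to Hui and Li [15] and Franses and Ooms [9]. Amimour and Belaide [1] studied local asymptotic normality for (1).

Amimour, Belaide and Hili [2] applied the minimum Hellinger distance (MHD) method of Beran [3] to this model. They state strong consistency and $\sqrt n$-asymptotic normality for $0<d_i<1/2$. Their innovation vector has moments of all orders and a smooth density $f_d$ of known form. Three points in [2] need correction before one can go further.

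- The residuals are formed with the true $d$, and $d$ is identified through $f_d$. This fails when the noise law does not depend on $d$.
- The stated covariance contains the factor $\int K^2$, where $K$ is the kernel. Replacing $K(u)$ by $c^pK(cu)$ and the bandwidth $h_n$ by $ch_n$ leaves the estimator unchanged, but multiplies this factor by $c^p$.
- The process $(1-B)^{-d_t}\varepsilon_t$ does not in general solve (1). Its coefficient at lag two is $d_t(1+d_t)/2$, whereas (1) gives $d_td_{t-1}+d_t(1-d_t)/2$.

More is known for $p=1$. Hualde and Robinson [13] treat Gaussian pseudo-likelihood over stationary and nonstationary ranges. Efficient one-step estimators with unknown noise density were developed by Kreiss [17] and Drost, Klaassen and Werker [8] for short memory, and by Hallin et al. [11] and Robinson [19] for long memory. Robinson allows trends and short-run dynamics, and assumes four moments and finite Fisher information. For tail index $1<\gamma<2$ and $0<d<1-1/\gamma$, Kokoszka and Taqqu [16] obtain the rate $(\log n/n)^{1/\gamma}$, with a limit law, for a Whittle estimator. Whittle estimators are not efficient for non-Gaussian noise of finite variance.

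We construct one MHD estimator that is both efficient and nearly rate-optimal, for every period and without knowledge of the regime. Efficiency needs only two moments and finite Fisher information. The fast rate holds for every $0<\gamma<2$, and consistency needs neither a density nor a moment of positive order. For the process started at zero, the results cover every $d\in\mathbb R^p$ with $\max d_i-\min d_i\le1$, hence every real $d$ when $p=1$. We assume independent innovations, whereas the model of [2] is introduced with white noise.

The construction uses several earlier ideas. Beran [4] obtained an adaptive location estimator from a Hellinger distance. Estimation by minimum distance from independence is due to Manski [18]; see also Brown and Wegkamp [5]. Velasco [21] obtains efficiency in time series from optimally weighted characteristic-function measures of dependence. The Hellinger distance is used as a measure of serial dependence in [10]. Compton and Valiant [7] compare square roots of counts to adapt to irregular location models; for adaptive regression see Compton and Schramm [6].

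Section 2 defines the estimator and proves four propositions. Section 3 contains the theorems, and Section 4 gives examples.

## 2. Notation and basic assumptions

### 2.1 Definitions and notation

Write $(1-z)^\delta=\sum_{j\ge0}\pi_j(\delta)z^j$, so that (1) means $\sum_j\pi_j(d_t)X_{t-j}=\varepsilon_t$. Season indices are read modulo $p$. Let $F_t$ be the distribution function of $\varepsilon_t$, $t\in\mathbb Z$, and let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. We observe $X_1,\dots,X_n$, with $n\ge\max(p,3)$, under one of two schemes.

- **(Z)** $X_t=0$ for $t\le0$, and (1) holds for $t\ge1$.
- **(S)** $X$ is the causal, periodically stationary solution of (1) on $\mathbb Z$, constructed in Proposition 1.

Put $d_*=\min_id_i$ and $a_i=d_i-d_*$. Define the $p\times p$ matrix $A(z)$ by
$$A_{ik}(z)=\sum_{j\ge0,\ j\equiv i-k}\pi_j(a_i)z^j .$$

If $F_i$ has an absolutely continuous density $f_i$, put $\ell_i=-f_i'/f_i$ and $I_i=E\ell_i^2(\varepsilon_i)$. Otherwise put $I_i=\infty$.

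The Hellinger distance is $H_2(f,g)=\{\int(\sqrt f-\sqrt g)^2\}^{1/2}$, with densities taken relative to any dominating measure. Recall that $H_2^2(F_i,F_i(\cdot-s))\le I_is^2/4$. For Bernoulli laws the distance is
$$\rho(a,b)=\{(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2\}^{1/2}\ge|a-b|.$$
The norm of $L^2(P)$ is $\|\cdot\|_2$. Positive constants $c,C$ may depend on $d$ and the $F_i$, and may change from line to line.

### 2.2 Main assumptions and propositions

We estimate one season at a time. Fix $i$, and put $T=\{1\le t\le n:t\equiv i\}$ and $m=|T|$. For a trial value $\delta$, the residuals are
$$e_t(\delta)=\sum_{j=0}^{t-1}\pi_j(\delta)X_{t-j},\qquad 1\le t\le n .$$
Since $\pi_0=1$, the derivative $e_t'(\delta)$ and all differences $e_t(\delta_1)-e_t(\delta_2)$ are $\mathcal F_{t-1}$-measurable. The estimator seeks a value of $\delta$ at which the residuals look independent of these quantities.

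*The search set.* For an integer $L$, let $G_L=\{k/L:k\in\mathbb Z,\ |k|\le L^2\}$. Let $\mathcal S_L$ consist of the nonempty sets of the form
$$\{t\in T:e_t(\delta_1)-e_t(\delta_2)\le w\},\qquad \delta_1,\delta_2,w\in G_L.$$
Let $\hat F_{S,\delta}$ be the empirical distribution function of $(e_t(\delta))_{t\in S}$. Given a number $\lambda_n$, define $\Theta_{n,i}$ as the set of $\delta\in[-\sqrt n,\sqrt n]$ such that
$$\sqrt{\min(|S|,|S'|)}\;\rho\big(\hat F_{S,\delta}(x),\hat F_{S',\delta}(x)\big)\le14\sqrt{\log L} \tag{2}$$
for all $L\ge\exp(\lambda_n)$, all $S,S'\in\mathcal S_L$ and all $x\in G_L$. The left side is at most $\sqrt{2n}$, so only finitely many $L$ matter.

*The criterion.* Let $K$ be the standard Cauchy density and $h=h_n$ a bandwidth. Put $\chi(y)=h^{-1}\arctan(hy)$ and
$$f_{n,\delta}(x,z)=\frac1{mh^2}\sum_{t\in T}K\Big(\frac{x-\chi(e_t(\delta))}h\Big)K\Big(\frac{z-\chi(e_t'(\delta))}h\Big).$$
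Let $H_n(\delta)$ be the Hellinger distance between $f_{n,\delta}$ and the product of its two marginals. The **MHD estimator** $\hat d_{n,i}$ is any measurable choice of a point of $\Theta_{n,i}$ with
$$H_n^2(\hat d_{n,i})\le\inf_{\delta\in\Theta_{n,i}}H_n^2(\delta)+n^{-2}. \tag{3}$$
If $\Theta_{n,i}$ is empty, set $\hat d_{n,i}=0$. Write $\hat d_n=(\hat d_{n,1},\dots,\hat d_{n,p})$.

The following four assumptions hold throughout.

**Assumption 1.** The $\varepsilon_t$ are independent, $F_{t+p}=F_t$, and no $F_t$ is a point mass.

**Assumption 2.** $\det A(z)\ne0$ for $|z|\le1$.

**Assumption 3.** Under (S) only: $0<d_*<1/2$, and every $F_i$ has mean zero, finite variance and $I_i<\infty$.

**Assumption 4.** We have $0<h_n\le1$, $h_n\to0$, $h_n^{-1}=n^{o(1)}$ and $\lambda_n=n^{o(1)}$. Moreover $\lambda_n\ge\log n$ under (Z), and $\lambda_n\ge\log^2n$ under (S).

The next condition is imposed only where stated.

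**Condition 1.** Every $F_i$ has mean zero and finite variance $\sigma_i^2$.

**Proposition 1.**

(i) *Assumption 2 is automatic when $\max d_i-\min d_i\le1$.*

(ii) *There are $\theta\in(0,1/4]$ and coefficients $\psi_j(t)$, periodic in $t$, with $\sum_j(1+j)^\theta|\psi_j(t)|<\infty$, such that (1) is solved by*
$$X=(1-B)^{-d_*}Y,\qquad Y_t=\sum_{j\ge0}\psi_j(t)\varepsilon_{t-j}.$$
*Under (Z), the $\varepsilon_s$ with $s\le0$ are replaced by zero in this formula.*

(iii) *For $t\equiv i$ and $t>j$, the coefficient of $\varepsilon_{t-j}$ in $e_t(\delta)$ is*
$$P_{ij}(\delta)=\sum_{l=0}^j\pi_l(\delta-d_*)\psi_{j-l}(i-l).$$
*In particular $P_{i1}(\delta)=d_i-\delta$. The numbers $c_{ij}=P_{ij}'(d_i)$ satisfy*
$$\sum_jj^{2\theta}c_{ij}^2<\infty,\qquad\sum_{j<n}|c_{ij}|\le C\log n.$$

(iv) *For all seasons $i,k$ there is $j\ge1$ with $i-j\equiv k$ and $c_{ij}\ne0$.*

*Proof of Proposition 1.* For fixed $a\ge0$ and $j\ge1$, the formula $\pi_j(a)=\prod_{l=1}^j(1-(1+a)/l)$ gives
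$$|\pi_j(a)|\le Cj^{-1-a},\qquad|\pi_j'(a)|\le C\min\{j^{-1},\,j^{-1-a}\log(1+j)\}. \tag{4}$$

(i) For $0<a\le1$, the numbers $-\pi_j(a)$, $j\ge1$, are nonnegative and sum to one, and $-\pi_1(a)=a$. Put $\Pi(z)=\mathrm{Id}-A(z)$. Then $\Pi(1)$ is substochastic and $\Pi_{i,i-1}(1)\ge a_i$. Its row $i$ vanishes when $a_i=0$, and there is at least one such row. Hence all row sums of $\Pi(1)^p$ are less than one. For $|z|\le1$ we have $|\Pi(z)|\le\Pi(1)$ entrywise, so $\Pi(z)$ has spectral radius less than one.

(ii) Attach a matrix to each periodic causal filter in the way $A$ is attached to $\pi_j(a_t)$. Composition of filters then corresponds to multiplication of matrices. Since $\pi_0=1$, the filter $\pi_j(a_t)$ has a unique formal inverse $\psi_j(t)$, whose matrix is $\Psi=A^{-1}$.

Choose $\theta\in(0,1/4]$ smaller than every positive $a_i$. By (4), the entries of $A$ lie in the Banach algebra of series $\sum b_jz^j$ with $\sum(1+j)^\theta|b_j|<\infty$. The characters of this algebra are the evaluations at $|z|\le1$. By Assumption 2 and Gelfand's theorem, the entries of $\Psi$ lie in it too.

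We have $(1-B)^{a_t}Y_t=\varepsilon_t$, which settles (Z). Under Condition 1, Young's inequality gives
$$\Big\|\sum_lb_lY_{t-l}\Big\|_2\le C\|b\|_{\ell^2}. \tag{5}$$
Under (S), the series for $X_t$ therefore converges in $L^2$, with bounded norm. Since $\pi(d_i)\in\ell^1$, we may compose the filters to get $(1-B)^{d_i}X=(1-B)^{a_i}Y$.

(iii) The formula follows from (ii), and $\psi_0=1$, $\psi_1(i)=a_i$. The bounds follow from (4), Young's inequality and $1+j\le(1+l)(1+j-l)$.

(iv) Put $z=1-y$ with $y>0$ small. Let $\mathcal R$ be the class of convergent power series in $y$ and in those $y^{a_l}$ with $a_l>0$. A member of $\mathcal R$ either vanishes for all small $y$, or is asymptotic to a nonzero multiple of a power of $y$. We have
$$A_{ik}(z)=p^{-1}\sum_{\omega^p=1}\omega^{k-i}(1-\omega z)^{a_i},$$
and $A(1)$ is invertible. So the entries of $A$ and $\Psi$ belong to $\mathcal R$. Separating the term $\omega=1$ gives
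$$\sum_{j\equiv i-k}c_{ij}z^j=\frac1p\sum_{l=1}^p\sum_{\omega^p=1}\omega^{l-i}(1-\omega z)^{a_i}\log(1-\omega z)\Psi_{lk}(z)=U_1(y)\,y^{a_i}\log y+U_2(y),$$
where $U_1,U_2\in\mathcal R$ and $U_1=p^{-1}\sum_l\Psi_{lk}$.

As a function of $z$, $U_1$ is analytic in the unit disc and equals $1/p$ at zero. It therefore does not vanish for all small $y$. Because of the logarithm, the two terms on the right cannot cancel. Since $c_{i0}=0$, the claim follows. ∎

If $\det A$ vanishes inside the unit disc, the coefficients of $\Psi$ grow exponentially along a subsequence. Assumption 2 thus excludes only explosive models and those with a root on the circle. For $p=2$ and $a=|d_1-d_2|$, we have $\det A(z)=\{(1-z)^a+(1+z)^a\}/2$, so the assumption says exactly that $a<2$.

Under Condition 1, define for $t\equiv i$
$$W_t=\sum_{j\ge1}c_{ij}\varepsilon_{t-j},\qquad V_i=EW_t^2=\sum_{j\ge1}c_{ij}^2\sigma_{i-j}^2,\qquad r_t=e_t(d_i)-\varepsilon_t .$$
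Then $0<V_i<\infty$, since $c_{i1}=-1$. A bar denotes an average over $t\in T$.

**Proposition 2.**

(i) *For $D\ge0$ and integers $l\ge0$, we have $\sum_{j<n}\sup_{|\delta|\le D}|\pi_j^{(l)}(\delta)|\le3n^D\log^ln$.*

*Assume now Condition 1.*

(ii) *The variable $r_t$ is $\mathcal F_0$-measurable, and vanishes under (Z). For $t\in T$ and $l\le3$,*
$$\|r_t\|_2\le Ct^{-1/2},\qquad\|e_t'(d_i)-W_t\|_2\le Ct^{-\theta},\qquad\Big\|\sup_{|u|\le1/\log n}|e_t^{(l)}(d_i+u)|\Big\|_2\le C\log^ln .$$

(iii) *Let $\varphi$ be 1-Lipschitz and $\tau\in\{0,1/2\}$. Let $\omega_t$ be $\mathcal F_0$-measurable with $\|\omega_t\|_2\le t^{-\tau}$. Then*
$$E\Big|\overline{\omega_t\{\varphi(W_t)-E\varphi(W_t)\}}\Big|\le Cn^{-\tau-\theta}.$$

*Proof of Proposition 2.* (i) The series $(1-z)^\delta\log^l(1-z)$ is dominated coefficientwise by $(1-z)^{-D}\{-\log(1-z)\}^l$. Evaluate the latter at $z=1-1/n$, where $z^j\ge1/3$ for $j<n$.

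(ii) Put $W_t^+=\sum_{j<t}c_{ij}\varepsilon_{t-j}$. Proposition 1(iii) gives $\|W_t-W_t^+\|_2\le Ct^{-\theta}$. Under (Z), $r_t=0$ and $e_t'(d_i)=W_t^+$. Under (S),
$$r_t=-\sum_{j\ge t}\pi_j(d_i)X_{t-j},\qquad e_t'(d_i)-W_t=-\sum_{j\ge t}\pi_j'(d_i)X_{t-j}.$$
Use (5) and Parseval's identity, and split the integral at $|s|=1/t$. For $b\in\ell^1$ this gives
$$\Big\|\sum_{l\ge0}b_lX_{-l}\Big\|_2^2\le C\int_{-\pi}^\pi\Big|\sum_lb_l\mathrm e^{\mathrm ils}\Big|^2|s|^{-2d_*}ds\le C\big(t^{2d_*-1}\|b\|_{\ell^1}^2+t^{2d_*}\|b\|_{\ell^2}^2\big).$$
By (4) and $d_i\ge d_*>0$, the two squared norms are $O(t^{-1})$ and $O(t^{-1}\log^2(1+t))$ respectively.

In both schemes $\sup_{t\ge1}\|e_t(d_i)\|_2<\infty$, because $e_t(d_i)$ is a summable filter of $Y$ under (Z) and of $X$ under (S). The last bound follows from (i) and the identity $e_t(d_i+u)=\sum_{j<t}\pi_j(u)e_{t-j}(d_i)$.

(iii) Replacing $W_t$ by $W_t^+$ in both places costs at most $Cn^{-1}\sum_{t\le n}t^{-\tau-\theta}\le Cn^{-\tau-\theta}$. The $W_t^+$ are independent of $\mathcal F_0$. The Efron–Stein and Young inequalities give
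$$\operatorname{Var}\Big(\sum_{t\in T}\omega_t\varphi(W_t^+)\,\Big|\,\mathcal F_0\Big)\le C\sum_{s=1}^n\Big(\sum_{t\in T,\,t>s}|\omega_tc_{i,t-s}|\Big)^2\le C\log^2n\sum_{t\in T}\omega_t^2 .$$
The remaining term is therefore $O(n^{-\tau-1/2}\log^{3/2}n)$. ∎

For a nonrandom $\delta$, put $s_t=e_t(\delta)-\varepsilon_t$, which is $\mathcal F_{t-1}$-measurable, and
$$\zeta_n^2(\delta)=\sum_{t\in T}H_2^2\big(F_i,F_i(\cdot-s_t)\big).$$

**Proposition 3.** *Fix $|\delta|\le\sqrt n$. With probability at least $1-n^{-2}$,*
$$\sqrt{|S|}\,\rho\big(\hat F_{S,\delta}(x),F_i(x)\big)\le6\sqrt{\log L}+\zeta_n(\delta) \tag{6}$$
*for all $L\ge n$, $S\in\mathcal S_L$ and $x\in G_L$. On this event, $\zeta_n^2(\delta)\le\lambda_n$ implies $\delta\in\Theta_{n,i}$.*

*Almost surely, for all large $n$, (6) holds at $\delta=d_i$ and $\zeta_n^2(d_i)\le\lambda_n$, so that $d_i\in\Theta_{n,i}$.*

*Proof of Proposition 3.* Let $N$ be a sum of at most $n$ adapted indicators, and let $M$ be the sum of their conditional means. We claim that, for $y>0$,
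$$P\big(|\sqrt N-\sqrt M|\ge\sqrt y\big)\le2(n+1)\exp(-y). \tag{7}$$
Successive conditioning gives $E\exp\{N\log b-(b-1)M\}\le1$ for every $b>0$. The event in (7) is covered by the following events, with $0\le k\le n$:

- $\{N=k,\ M\ge\mu\}$, where $\mu=(\sqrt k+\sqrt y)^2$;
- $\{N=k,\ M\le\mu\}$, where $k\ge y$ and $\mu=(\sqrt k-\sqrt y)^2$.

Take $b=\sqrt{k/\mu}$, passing to a limit if $k\mu=0$. On either event the exponent is at least $k\log b-(b-1)\mu$. Since $\log b\ge1-1/b$, this is at least $(\sqrt k-\sqrt\mu)^2=y$. Markov's inequality proves (7).

For fixed grid values, the event $\{t\in S\}$ belongs to $\mathcal F_{t-1}$. Apply (7), with $y=18\log L$, to the indicators of $\{t\in S,e_t(\delta)\le x\}$ and of $\{t\in S,e_t(\delta)>x\}$. There are at most $81L^8$ choices of the four grid values. The total exceptional probability is thus at most $\sum_{L\ge n}648L^{-9}\le n^{-2}$. Outside the exceptional event,
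$$\sqrt{|S|}\,\rho\Big(\hat F_{S,\delta}(x),\ |S|^{-1}\sum_{t\in S}F_i(x-s_t)\Big)\le6\sqrt{\log L}.$$
The function $\rho^2$ is convex, and $\rho(F_i(x-s_t),F_i(x))\le H_2(F_i,F_i(\cdot-s_t))$. This gives (6). If $\zeta_n^2(\delta)\le\lambda_n\le\log L$, the triangle inequality gives (2).

Under (Z), $\zeta_n(d_i)=0$. Under (S), the series $\sum_tr_t^2/\log^2(1+t)$ has finite mean. Kronecker's lemma then gives
$$\sum_{t\in T}r_t^2=o(\log^2n)\quad\text{a.s.}, \tag{8}$$
so $\zeta_n^2(d_i)=o(\lambda_n)$. The Borel–Cantelli lemma finishes the proof. ∎

Under (Z), $\Theta_{n,i}$ is therefore a confidence set of level $1-n^{-2}$ whenever $|d_i|\le\sqrt n$, for all innovation laws. The next proposition bounds its size. Put $X_n^*=\max_{1\le t\le n}|X_t|$.

**Proposition 4.** *Suppose that $c_{ij}\ne0$, and put $Q(w)=\inf_yP(|\varepsilon_{i-j}-y|>w)$. There are constants $C_0$ and $u_0>0$, with $u_0=\infty$ if $j=1$, for which the following holds almost surely for all large $n$. For every $\delta\in\Theta_{n,i}$ with $0<u=|\delta-d_i|<u_0$, every $x\in\mathbb R$ and every $g>0$,*
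$$n\,Q(C_0g/u)\,\rho^2\big(F_i(x),F_i(x-g)\big)\le C_0\Lambda, \tag{9}$$
*where*
$$\Lambda=\lambda_n+|\delta|\log n+\log(1+X_n^*+|x|+g+1/g+1/u).$$

*Proof of Proposition 4.* Choose $u_0$ and $c_0>0$ such that $|P_{ij}'|\ge c_0$ on $(d_i-2u_0,d_i+2u_0)$. For $j=1$ take $u_0=\infty$ and $c_0=1$.

*Step 1: residual differences are spread out.* Take $\delta_1,\delta_2,\mu,g'\in G_L$ with $g'>0$ and $b=|P_{ij}(\delta_1)-P_{ij}(\delta_2)|>0$. Put
$$R_t=e_t(\delta_1)-e_t(\delta_2),\qquad N=\#\{t\in T:|R_t-\mu|>4g'\}.$$
For $t>j$, $R_t$ equals $\pm b\,\varepsilon_{t-j}$ plus a function of the other innovations. Hence
$$P\big(|R_t-\mu|>4g'\mid\mathcal F_{t-j-1}\big)\ge Q(4g'/b).$$
Keep every $j$th element of $T$ beyond $j$, and apply (7) along this subsequence with the filtration $(\mathcal F_{t-1})$. Use the same union bound as in Proposition 3. Almost surely, for all large $n$, all $L\ge n$ and all such grid values,
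$$\sqrt N\ge\{nQ(4g'/b)/(2jp)\}^{1/2}-\sqrt{18\log L}. \tag{10}$$
The rest of the proof is deterministic, given (10) and the last assertion of Proposition 3.

*Step 2: rounding.* By Proposition 2(i), $|e_t|$ and $|e_t'|$ are bounded by
$$M=3n^{|\delta|+|d_i|+1}X_n^*\log n$$
at arguments of modulus at most $|\delta|+|d_i|+1$. Choose an integer $L$ with $\lambda_n\le\log L\le C\Lambda$ and
$$L\ge\max\{2/u,\ (1+M)/g,\ 20(1+|\delta|+|d_i|+|x|+g+M)\}.$$
The last term keeps all the grid points used below inside $[-L,L]$.

Let $\delta_1,\delta_2$ be points of $G_L$ nearest to $\delta,d_i$. Choose $g'\in G_L\cap[2g,3g]$ and $x'\in G_L\cap[x,x+1/L]$. Then
$$b\ge c_0u/2,\qquad|e_t(\delta)-e_t(d_i)-R_t|\le g',\qquad x'-g'\le x-g .$$
Let $\mu\in G_L$ be within $1/L$ of a median of $(R_t)_{t\in T}$.

*Step 3: two groups.* Suppose that $N>0$. At least half of the $N$ counted values lie on one side of $\mu$. So for $w=\mu+g'$ or for $w=\mu-4g'$, both sets
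$$S^-=\{t\in T:R_t\le w\},\qquad S^+=\{t\in T:R_t\ge w+3g'\}$$
have at least $N/2$ elements. Both belong to $\mathcal S_L$. With $x''=x'+w+g'$, Step 2 gives
$$\hat F_{S^-,d_i}(x')\le\hat F_{S^-,\delta}(x''),\qquad\hat F_{S^+,\delta}(x'')\le\hat F_{S^+,d_i}(x'-g').$$

The function $\rho(a,a')\mathbf 1\{a>a'\}$ satisfies the triangle inequality, since it is the norm of the positive part of the vector $(\sqrt a-\sqrt{a'},\sqrt{1-a'}-\sqrt{1-a})$. Apply it along the chain that starts at $F_i(x')$, passes through the four displayed values in order, and ends at $F_i(x'-g')$. By (2) and (6),
$$\sqrt{N/2}\,\rho\big(F_i(x),F_i(x-g)\big)\le\sqrt{N/2}\,\rho\big(F_i(x'),F_i(x'-g')\big)\le(7+14+7)\sqrt{\log L}.$$
This is trivial if $N=0$. Combine it with (10), using $\rho\le\sqrt2$ and $4g'/b\le24g/(c_0u)$, to obtain (9). ∎

## 3. Asymptotic properties of the MHD estimator

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $E\log^+|\varepsilon_t|<\infty$ for all $t$. Then $\hat d_n\to d$ almost surely.*

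*If every $\varepsilon_t$ has a finite absolute moment of some positive order, then*
$$|\hat d_{n,i}-d_i|=O\big((\lambda_n/n)^{1/\gamma}\big)\quad\text{a.s.} \tag{11}$$
*in each of the following cases.*

(a) *$\gamma=2$, with no further condition.*

(b) *$0<\gamma<2$, and at least one season $k$ satisfies $P(|\varepsilon_k|>x)\ge cx^{-\gamma}$ for all large $x$. The season $i$ is arbitrary.*

(c) *$0<\gamma<2$, and the support of $F_i$ has a least or greatest point $x_0$ with $P(|\varepsilon_i-x_0|\le s)\ge cs^\gamma$ for all small $s>0$.*

*The same conclusions hold for $\sup_{\delta\in\Theta_{n,i}}|\delta-d_i|$.*

*Proof of Theorem 1.* By Proposition 3, $\Theta_{n,i}$ is eventually nonempty. It suffices to bound $u=|\delta-d_i|$ over this set.

Under (Z), Propositions 1(ii) and 2(i) give $X_n^*\le Cn^{|d_*|}\max_{1\le t\le n}|\varepsilon_t|$. By the Borel–Cantelli lemma, $\log(1+X_n^*)$ is almost surely $o(n)$ under a logarithmic moment, and $O(\log n)$ under a moment of positive order. Under (S) the latter bound holds because $\sup_tEX_t^2<\infty$.

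Choose $x_1>0$ with $F_i(x_1)-F_i(-x_1)\ge1/2$. For $0<g\le1$, cover $(-x_1,x_1]$ by at most $(2x_1+1)/g$ intervals of length $g$. This produces a point $|x|\le x_1+1$ with $\rho(F_i(x),F_i(x-g))\ge cg$.

Apply Proposition 4 with $j=1$. Since $F_{i-1}$ is not a point mass, $Q(w)>0$ for some $w>0$. Taking $g=\min(1,wu/C_0)$ gives
$$n\min(1,u^2)\le C\{\lambda_n+|\delta|\log n+\log(2+X_n^*+1/u)\}. \tag{12}$$
Since $|\delta|\le\sqrt n$, the right side is $o(n)$ uniformly over $u$ bounded away from zero. This proves consistency.

For the rates we may now assume that $u$ is small, and that $u\ge n^{-1/\gamma}$. In every choice below, $x$ is bounded and $cu\le g\le C$, so $\Lambda=O(\lambda_n)$.

(a) Inequality (12) gives $nu^2=O(\lambda_n)$.

(b) By Proposition 1(iv), choose $j$ with $i-j\equiv k$ and $c_{ij}\ne0$. An interval of probability greater than $1/2$ contains any given median $\mu$ of $F_k$. Hence, for large $w$,
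$$Q(w)\ge\min\{1/2,\,P(|\varepsilon_k-\mu|>2w)\}\ge cw^{-\gamma}.$$
With $x=x_1$ and $g=2x_1$, (9) gives $nu^\gamma=O(\lambda_n)$.

(c) Take $j=1$, $g=wu/C_0$ with $w$ as in (12), and $x=x_0+g/2$. If $x_0$ is the least point of the support, then $F_i(x-g)=0$ and $F_i(x)\ge cg^\gamma$. If it is the greatest, then $F_i(x)=1$ and $1-F_i(x-g)\ge cg^\gamma$. In both cases $\rho^2\ge cu^\gamma$, and (9) gives $nu^\gamma=O(\lambda_n)$. ∎

**Theorem 2.** *Suppose that Assumptions 1–4 and Condition 1 hold. Then, with the convention $1/\infty=0$,*
$$\sqrt n(\hat d_n-d)\xrightarrow{\ \mathcal L\ }N(0,\Sigma),\qquad\Sigma=\operatorname{diag}\Big(\frac p{I_1V_1},\dots,\frac p{I_pV_p}\Big).$$
*If $I_i<\infty$, then*
$$\sqrt n(\hat d_{n,i}-d_i)=-\frac p{I_iV_i\sqrt n}\sum_{t\in T}\ell_i(\varepsilon_t)W_t+o_P(1). \tag{13}$$

*Proof of Theorem 2.* By Theorem 1(a), it suffices to study $H_n$ at $\delta=d_i+u$ with $|u|\le\lambda_n/\sqrt n$. All suprema in $u$ are over this range.

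*Step 1: the kernel.* Let $\nu$ be the standard Cauchy law. With $x=\tan\phi$, put
$$\kappa_x(y)=\frac{h^{-1}K((x-\chi(y))/h)}{K(x)}=\frac h{h^2\cos^2\phi+(\sin\phi-\chi(y)\cos\phi)^2}.$$
The last denominator is the squared length of the image of a unit vector under a matrix of determinant $h$ and norm at most $C/h$. It therefore lies between $ch^4$ and $Ch^{-2}$. Also, $\chi$, $\chi'$, $\chi''$ and $y\chi'(y)$ are bounded by $C/h$. Consequently
$$\kappa,\quad1/\kappa,\quad|\partial_\phi\kappa|,\quad|\kappa'|,\quad|\kappa''|,\quad|y\kappa'(y)|\quad\text{are at most }n^{o(1)}, \tag{14}$$
uniformly in $x$ and $y$. Primes on $\kappa$ denote derivatives in $y$.

Define
$$g_1(x)=E\kappa_x(\varepsilon_i),\quad\dot g_1(x)=E\kappa_x'(\varepsilon_i),\quad g_2(z)=E\kappa_z(W_i),\quad\dot g_2(z)=E[W_i\kappa_z(W_i)],$$
and
$$\alpha_t=\kappa_x(e_t(\delta))-g_1(x),\qquad\beta_t=\kappa_z(e_t'(\delta))-g_2(z).$$
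Let $\alpha_t^0,\beta_t^0$ be the same expressions with $\varepsilon_t,W_t$ in place of $e_t(\delta),e_t'(\delta)$.

Relative to $\nu$, the marginals of $f_{n,\delta}$ have densities $g_1+\bar\alpha$ and $g_2+\bar\beta$. Relative to $\nu\otimes\nu$, the joint density minus their product is
$$D=\overline{\alpha\beta}-\bar\alpha\bar\beta.$$

Let $\|\cdot\|$ be the norm of $L^2(\nu\otimes\nu)$. Write $O^*(b_n)$ for a random function whose norm, maximized over $u$, is $O_P(b_nn^{o(1)})$. For a term free of $u$, a second-moment bound that is uniform in $(x,z)$ gives such an estimate by Fubini's theorem.

The proof of Proposition 2(iii) also gives an $O^*$ bound for a family $\varphi_z$ with Lipschitz constants $n^{o(1)}$. Indeed, the replacement error there is dominated by a variable free of $z$, and the other term is bounded in mean square.

*Step 2: linearization.* Put $Z=\overline{\alpha^0\beta^0}$. We show that
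$$D=Z+u\,\dot g_1(x)\dot g_2(z)+O^*(n^{-1/2-\theta}). \tag{15}$$
Let $s_t=e_t(\delta)-\varepsilon_t$ and $\eta_t=e_t'(\delta)-W_t$. Proposition 2(ii) and the mean value theorem give
$$\begin{gathered}\big\|\sup_u|\eta_t|\big\|_2\le n^{o(1)}t^{-\theta},\qquad\big\|\sup_u|s_t|\big\|_2\le n^{o(1)}t^{-1/2},\\ \big\|\sup_u|s_t-r_t-uW_t|\big\|_2\le n^{-1/2+o(1)}t^{-\theta}.\end{gathered} \tag{16}$$
Suppose that $\xi_t$ is a centred function of $\varepsilon_t$ bounded by $n^{o(1)}$, and that $\omega_t$ is $\mathcal F_{t-1}$-measurable. Orthogonality gives
$$E\big(\overline{\xi\omega}\big)^2\le n^{-2+o(1)}\sum_{t\in T}E\omega_t^2. \tag{17}$$
In particular $Z=O^*(n^{-1/2})$.

By (14), (16) and (17), $\bar\alpha=O^*(n^{-1/2})$. By (16) and Proposition 2(iii), $\bar\beta=O^*(n^{-\theta})$. Thus $\bar\alpha\bar\beta=O^*(n^{-1/2-\theta})$.

Next, Taylor's formula in $u$ gives
$$\beta_t-\beta_t^0=\{\kappa_z(e_t'(d_i))-\kappa_z(W_t)\}+u\,\kappa_z'(e_t'(d_i))e_t''(d_i)+O\Big(n^{o(1)}u^2\sup_u\big(|e_t''|^2+|e_t'''|\big)\Big).$$
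Multiply by $\alpha_t^0$ and average. By (17) and Proposition 2(ii), the first two terms contribute $O^*(n^{-1/2-\theta})$ and $O^*(n^{-1})$. The remainder contributes $O^*(n^{-1})$. Hence
$$\overline{\alpha^0\beta}=Z+O^*(n^{-1/2-\theta}).$$

Finally, $\alpha_t-\alpha_t^0=\kappa_x'(\varepsilon_t)s_t+O(n^{o(1)}s_t^2)$ and $|\beta_t-\beta_t^0|\le n^{o(1)}|\eta_t|$. By (16) and the Cauchy–Schwarz inequality,
$$\overline{(\alpha-\alpha^0)\beta}=\overline{\kappa_x'(\varepsilon_t)(r_t+uW_t)\beta_t^0}+O^*(n^{-1/2-\theta}).$$
By (17), replacing $\kappa_x'(\varepsilon_t)$ by its mean $\dot g_1(x)$ costs $O^*(n^{-1})$. The functions $\kappa_z(w)$ and $w\{\kappa_z(w)-g_2(z)\}$ are $n^{o(1)}$-Lipschitz by (14). Proposition 2(iii) therefore gives
$$\overline{r\beta^0}=O^*(n^{-1/2-\theta}),\qquad\overline{W\beta^0}=\dot g_2+O^*(n^{-\theta}).$$
This proves (15).

*Step 3: the criterion is asymptotically quadratic.* In the angular coordinates, $\nu\otimes\nu$ is uniform on a square. A function $\varphi$ on that square which is bounded by $M$ and is $M$-Lipschitz satisfies $\|\varphi\|_\infty^2\le CM\|\varphi\|$. To see this, integrate $\varphi^2$ over the points within distance $\|\varphi\|_\infty/(2M)$ of a maximum of $|\varphi|$.

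By (14), this applies to $D,\bar\alpha,\bar\beta$ with $M=n^{o(1)}$. Their supremum norms are thus $O_P(n^{-\theta/2+o(1)})$, uniformly in $u$. The identity $\sqrt a-\sqrt b=(a-b)/(\sqrt a+\sqrt b)$ and the lower bound on $\kappa$ now give
$$4H_n^2(\delta)=\big\|D/\sqrt{g_1g_2}\big\|^2\{1+O_P(n^{-\theta/3})\}.$$
Since $D=O^*(n^{-1/2})$, (15) yields, uniformly in $v=\sqrt m\,u$,
$$4mH_n^2(d_i+v/\sqrt m)=m\big\|Z/\sqrt{g_1g_2}\big\|^2+2v\Delta_n+v^2J_n+o_P(1). \tag{18}$$
Here
$$J_n=J_{n1}J_{n2},\qquad\Delta_n=m^{-1/2}\sum_{t\in T}q_{n1}(\varepsilon_t)q_{n2}(W_t),$$
where, for $l=1,2$,
$$J_{nl}=\int\frac{\dot g_l^2}{g_l}\,d\nu,\qquad q_{nl}(y)=\int\kappa_x(y)\frac{\dot g_l(x)}{g_l(x)}\,\nu(dx).$$
We used $\int\dot g_l\,d\nu=0$, which also shows that $Eq_{n1}(\varepsilon_i)=0$. By Jensen's inequality and orthogonality, $E\Delta_n^2\le J_n$.

*Step 4: the coefficients.* Let $\xi\sim\nu$ be independent of the innovations. Put $\tilde\varepsilon=\chi(\varepsilon_i)+h\xi$ and $\tilde W=\chi(W_i)+h\xi$. These variables have $\nu$-densities $g_1$ and $g_2$, and converge almost surely to $\varepsilon_i$ and $W_i$.

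If $U_n\to U$ in probability and $\varphi(U)\in L^2$, then $E[\varphi(U)\mid U_n]\to\varphi(U)$ in $L^2$. For bounded continuous $\varphi$, the error is at most $\|\varphi(U_n)-\varphi(U)\|_2$. The general case follows by density.

By Bayes' formula, $(\dot g_2/g_2)(\tilde W)=E[W_i\mid\tilde W]$. The conditional mean of this variable given $W_i$ is $q_{n2}(W_i)$. Hence $J_{n2}\to V_i$, and $q_{n2}(W_i)\to W_i$ in $L^2$.

If $I_i<\infty$, integration by parts gives $\dot g_1(x)=E[\kappa_x(\varepsilon_i)\ell_i(\varepsilon_i)]$. The same argument shows that $J_{n1}\to I_i$, and that $q_{n1}(\varepsilon_i)\to\ell_i(\varepsilon_i)$ in $L^2$. By orthogonality,
$$J_n\to I_iV_i,\qquad\Delta_n=m^{-1/2}\sum_{t\in T}\ell_i(\varepsilon_t)W_t+o_P(1). \tag{19}$$

If $I_i=\infty$, we use Huber's characterization [14, Chapter 4, Theorem 4.2]. For every law, $I_i$ is the supremum of $\{E\varphi'(\varepsilon_i)\}^2/E\varphi^2(\varepsilon_i)$ over compactly supported $C^1$ functions with positive denominator. For such a function,
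$$\{E[\varphi'(\tilde\varepsilon)\chi'(\varepsilon_i)]\}^2=\Big(\int\varphi\,\dot g_1\,d\nu\Big)^2\le J_{n1}\,E\varphi^2(\tilde\varepsilon).$$
Let $n\to\infty$ and then take the supremum over $\varphi$. This shows that $J_n\to\infty$.

*Step 5: the minimizer.* Put $\hat v=\sqrt m(\hat d_{n,i}-d_i)$ and $v_n^*=-\Delta_n/J_n$. Suppose that a fixed $v$ satisfies $P(d_i+v/\sqrt m\in\Theta_{n,i})\to1$. Then (3) and (18) give
$$J_n(\hat v-v_n^*)^2\le J_n(v-v_n^*)^2+o_P(1). \tag{20}$$

If $I_i=\infty$, take $v=0$. Since $E(v_n^*)^2\le1/J_n\to0$, we get $\hat v=o_P(1)$.

If $I_i<\infty$, then (8) and (16) give, for every fixed $v$,
$$\zeta_n^2(d_i+v/\sqrt m)\le C\sum_{t\in T}r_t^2+O_P(1)=o_P(\lambda_n).$$
By Proposition 3, (20) holds for every fixed $v$, and hence simultaneously on any fixed finite grid. The sequence $v_n^*$ is tight. Taking the grid wide and fine gives $\hat v-v_n^*=o_P(1)$. Together with (19), this proves (13).

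For the seasons with $I_i<\infty$, collect the variables $\ell_i(\varepsilon_t)W_t$ of each period into a vector. These vectors form a stationary ergodic martingale difference sequence. Their components are uncorrelated, with variances $I_iV_i$. The martingale central limit theorem completes the proof. ∎

The last theorem shows that knowledge of the innovation laws would not improve the variance, and would improve the fast rates by at most the logarithmic factor.

**Theorem 3.** *Consider scheme (Z) under Assumptions 1, 2 and 4, with known laws $F_1,\dots,F_p$ that do not depend on $d$.*

(a) *If Condition 1 holds and all $I_i$ are finite, the model is locally asymptotically normal with information matrix $\Sigma^{-1}$, and $\hat d_n$ is regular and efficient.*

(b) *Let $0<\gamma<2$, and assume one of the following:*

- *$I_i<\infty$, and $P(|\varepsilon_k|>x)\le Cx^{-\gamma}$ for all $k$ and $x>0$;*
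- *Condition 1 holds, and $H_2^2(F_i,F_i(\cdot-s))\le C|s|^\gamma$ for all $s$.*

*Then no estimator of $d_i$ has error $o_P(n^{-1/\gamma})$ uniformly over a neighbourhood of $d$.*

*Proof of Theorem 3.* (a) We use the following standard expansion; see [8, Section 2]. Let $\xi_t$ be independent of the past, with density $f$, score $\ell=-f'/f$ and finite Fisher information $I$. Let $w_t$ be predictable, stationary, ergodic and square integrable. If predictable shifts $s_{mt}$ satisfy $\sum_{t\le m}(s_{mt}-w_t/\sqrt m)^2=o_P(1)$, then
$$\sum_{t\le m}\log\frac{f(\xi_t+s_{mt})}{f(\xi_t)}=-m^{-1/2}\sum_{t\le m}w_t\ell(\xi_t)-\tfrac12I\,Ew_1^2+o_P(1).$$

Our likelihood is $\prod_tf_t(e_t(d_t))$. At $d+v/\sqrt n$, (16) verifies the hypothesis in season $i$ with $w_t=v_iW_t/\sqrt p$. Summing over the seasons gives local asymptotic normality with information $\Sigma^{-1}$. The central sequence has components $-n^{-1/2}\sum_{t\in T}\ell_i(\varepsilon_t)W_t$.

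By (13), $\sqrt n(\hat d_n-d)$ equals $\Sigma$ times the central sequence, up to $o_P(1)$. Le Cam's third lemma gives regularity, and $\Sigma$ is the bound in the convolution theorem.

(b) Let $P$ be the law of the sample. Let $P'$ be its law when $d_i$ is replaced by $d_i+u$, where $u=u_n=o(n^{-1/\gamma})$. An estimator with the stated property would test $P$ against $P'$ consistently for some such sequence. It therefore suffices to show that $\|P-P'\|_{TV}\to0$ for every such sequence.

The two conditional laws of $X_t$ agree for $t\notin T$. For $t\in T$ they differ by a shift of size
$$R_t=e_t(d_i+u)-e_t(d_i)=\sum_{j<t}b_j\varepsilon_{t-j},\qquad b_j=P_{ij}(d_i+u)-P_{ij}(d_i),$$
where the expansion holds under $P$. We have $\pi(a_i+u)=\pi(u)*\pi(a_i)$, and $\pi(a_i)$ and $\psi$ are summable. Proposition 2(i) thus gives $\sum_{j<n}|b_j-uc_{ij}|\le Cu^2\log^2n$. Hence
$$\sum_{j<n}b_j^2\le Cu^2,\qquad\sum_{j<n}|b_j|\le C|u|\log n.$$

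Let $\Gamma_t$ be the sum, up to time $t$, of the squared Hellinger distances between the conditional laws. Under the second hypothesis, $E\Gamma_n\le C\sum_{t\in T}E|R_t|^\gamma\le Cn|u|^\gamma\to0$.

Under the first hypothesis, $\Gamma_n\le C\sum_{t\in T}R_t^2$. Truncate the innovations at $\tau=Mn^{1/\gamma}$. This changes one of $\varepsilon_1,\dots,\varepsilon_n$ with probability at most $CM^{-\gamma}$. The truncated variables have second moments $O(\tau^{2-\gamma})$ and means $O((1+\tau^{1-\gamma})\log\tau)$. For fixed $M$, the truncated version of $\sum R_t^2$ therefore has mean at most
$$Cnu^2\{\tau^{2-\gamma}+(1+\tau^{2-2\gamma})\log^2\tau\,\log^2n\}=O(u^2n^{2/\gamma})\to0.$$
So $\Gamma_n\to0$ in $P$-probability in both cases.

Fix $0<\epsilon<1$. Since $\Gamma_t$ is predictable, we can define a law $P''$ that uses the transition of $P'$ when $\Gamma_t\le\epsilon$, and that of $P$ otherwise. On every path, the product of the conditional Hellinger affinities of $P$ and $P''$ is at least $1-\epsilon/2$. Their total affinity is an average of these products, so $\|P-P''\|_{TV}\le\sqrt\epsilon$. The laws $P'$ and $P''$ agree on $\{\Gamma_n\le\epsilon\}$. Hence
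$$\|P-P'\|_{TV}\le2\sqrt\epsilon+P(\Gamma_n>\epsilon).$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

## 4. Examples

We evaluate the theorems for some specific laws, including the two simulated in [2]. Take scheme (Z), with $h_n=1/\log n$ and $\lambda_n=\log n$. The estimator is the same in every case.

*Gaussian noise.* Here $\Sigma_{ii}=p\sigma_i^2/V_i$. If all the $d_i$ are equal, then $c_{ij}=-1/j$. For $p=2$ this gives $V_1=\pi^2(\sigma_2^2/8+\sigma_1^2/24)$, so with equal variances each component has asymptotic variance $12/\pi^2$. The kernel does not enter the limit.

*Cauchy noise.* Theorem 1(b) gives
$$|\hat d_{n,i}-d_i|=O(\log n/n)\quad\text{a.s.}$$
for every $i$, and Theorem 3(b) rules out a locally uniform error $o_P(1/n)$. Both statements remain true if only one season is Cauchy and the others are Gaussian.

*Laplace noise.* For $p=1$ the asymptotic variance is $3/\pi^2$, for every real $d$. This is half the variance $6/\pi^2$ of Gaussian pseudo-likelihood.

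*Centred uniform or exponential noise.* Theorems 1(c) and 3(b) apply with $\gamma=1$. The error is again $O(\log n/n)$ almost surely, and the exponent is optimal.

## 5. Conclusion

Minimizing a Hellinger distance from independence gives an estimator of the periodic memory parameter that needs no knowledge of the innovation laws. It is strongly consistent under a logarithmic moment and efficient in the regular case. It is within a logarithmic factor of the best rate for the heavy-tailed and irregular laws covered by both Theorems 1 and 3.

The lower bounds are proved for the process started at zero. We have not removed the logarithm from the fast rates, or found a limit law in those regimes. The constant in (2) is conservative, and we make no claim about computational cost or small-sample accuracy.
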